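# The Critical Number of Agents for Over-the-Air Federated TD Learning over Frequency-Selective Channels

Claude

*Autonomous unpublished manuscript*

***Abstract*—Over-the-air federated temporal difference (TD) learning is known to converge, for any number of agents, when each agent's fading gain is a scalar that is redrawn in every round. We study the same algorithm on a broadband channel, where coordinates travel on different subcarriers and the gains persist for a coherence block. On-policy TD learning can then diverge almost surely at arbitrarily small step sizes, although the gains are positive, bounded, unbiased and independent of the data. Cooperation restores stability, and we determine how much of it is needed. For discount factor $\gamma$, mixing time $t_{\rm mix}$ and fading variance $\sigma_h^2$, the number of agents that guarantees stability at every coherence time is of order $1+\sigma_h^2\min\{(1-\gamma)^{-1/2},t_{\rm mix}\}$. This order does not depend on the dimension, the conditioning of the features, or the number of subcarriers. Above the threshold, we prove a finite-time bound with linear speedup under Markovian sampling, uniformly in the coherence time.**

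***Index Terms*—Temporal difference learning, over-the-air computation, frequency-selective fading, random matrix products.**

## I. Introduction

In federated reinforcement learning, several agents pool their experience through a server. Over-the-air computation (OAC) makes this cheap, because the wireless channel itself adds their analog transmissions. Dal Fabbro, Mitra, Heath, Schenato and Pappas [1] analyzed the resulting policy evaluation scheme, `OAC-FedTD`, and proved an $N$-fold speedup with $N$ agents. In their theorem, $N$ affects the error floor but plays no part in stability.

Their channel multiplies each update by one scalar, drawn afresh in every round. A broadband system spreads the coordinates over subcarriers [2], whose gains differ and may stay fixed for many rounds. This raises a question: *on such a channel, is there a minimum number of agents below which TD learning is unstable?*

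For gradient flow the answer is no, since the objective decreases however the coordinates of the gradient are positively rescaled. The mean TD direction, however, need not be a gradient, and the error may spiral toward zero. Unequal gains distort the spiral, and a distortion that keeps changing can pump energy into it. We determine how many agents it takes to average this effect away.

**Related work.** Three lines of research are relevant.

• *TD learning under communication constraints.* On-policy linear TD converges [3] and admits finite-time bounds [4], [5]. Linear speedups under Markovian sampling are known for ideal links [6], erasure channels [7] and scalar memoryless fading [1]. Recent work treats rate-limited links [8]. These results do not cover persistent, coordinate-dependent gains.

• *Broadband OAC.* Multi-subcarrier aggregation [2] and unequal coherence blocks [9] have been studied for supervised learning, where the transmitted updates come from a loss function.

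• *Randomly switched systems.* Switching between stable planar systems can be unstable at intermediate switching rates [10]–[12], and weak noise destabilizes an undamped oscillator [13]. Our lower bound realizes this known mechanism inside on-policy TD. For temporally independent gains that enter linearly, there is an exact mean-square stability criterion [14]. It does not apply directly here, because a persistent gain enters through a matrix exponential.

**Contributions.** First, we prove that order $\sigma_h^2\min\{(1-\gamma)^{-1/2},t_{\rm mix}\}$ agents give stability and linear speedup at every coherence time (Theorem 1). The main step is a dimension-free stability criterion for products of noncommuting random matrix exponentials (Proposition 1), which to our knowledge is new. Second, we show that with a constant factor fewer agents the algorithm can diverge almost surely, for every admissible gain distribution (Theorem 2).

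**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, and $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$. For a random vector or matrix, $\|X\|_{L^2}=(\mathbb E\|X\|_F^2)^{1/2}$. The positive constants $C,c$, and those in $O(\cdot)$ and $\Theta(\cdot)$, depend only on the gain range $\kappa$ of Assumption 2.

## II. System Model and `OAC-FedTD`

**Policy evaluation with linear function approximation.** A fixed policy induces a finite Markov chain with kernel $P$, rewards $|r(s)|\le\bar r$ and discount factor $\gamma\in(0,1)$. There are $d$ linearly independent features, collected in vectors $\phi(s)$ with $\|\phi(s)\|\le1$. Agents $i=1,\dots,N$ follow independent trajectories $(s_{i,k})_{k\ge0}$ from arbitrary fixed states. In round $k$, agent $i$ evaluates

$$g_{i,k}(\theta)=\big(r(s_{i,k})+\gamma\phi(s_{i,k+1})^\top\theta-\phi(s_{i,k})^\top\theta\big)\phi(s_{i,k})$$

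at the server's current parameter $\theta_k$.

**Over-the-air computation model.** Each coordinate is assigned to a fixed subcarrier. After phase compensation, the server computes

$$\theta_{k+1}=\theta_k+\alpha\Big(\frac1N\sum_{i=1}^NH_{i,k}\,g_{i,k}(\theta_k)+w_k\Big).\tag{1}$$

Here $\alpha\in(0,1)$, and the receiver noises $w_k\sim\mathcal N(0,\tilde\sigma_w^2N^{-2}I)$ are i.i.d. The diagonal matrix $H_{i,k}$ holds agent $i$'s gains. It is constant on consecutive blocks of $L$ rounds, and i.i.d. across blocks and agents. Gains, noise and trajectories are mutually independent. The model of [1] has $L=1$ and $H_{i,k}=h_{i,k}I$.

**Objective and challenges.** The designer does not choose the coherence time $L$, so we seek a step-size condition and an error bound that do not involve it. We therefore cannot assume that $\alpha L$ is small. The iterate may move a long way within one block and become strongly correlated with the gains acting on it.

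## III. Main Results

**Assumption 1.** *The chain is irreducible and aperiodic, with stationary law $\pi$. The integer $t_{\rm mix}\ge1$ satisfies $\max_s\|P^{t_{\rm mix}}(s,\cdot)-\pi\|_{\rm TV}\le1/4$.*

**Assumption 2.** *Each diagonal entry of $H_{i,k}$ lies in $[1/\kappa,\kappa]$, has mean one, and has variance at most $\sigma_h^2$. The joint law of the entries is arbitrary.*

A common mean other than one can be removed by rescaling. Some restriction on the range is unavoidable for a bound uniform in $L$: a zero gain stalls a coordinate for a whole block, and a very large gain makes it overshoot for a whole block.

With $s\sim\pi$ and $s'\sim P(s,\cdot)$, let

$$\Sigma=\mathbb E[\phi(s)\phi(s)^\top],\qquad A=\mathbb E[\phi(s)(\phi(s)-\gamma\phi(s'))^\top].$$

The steady-state TD direction is $-A(\theta-\theta^*)$, where $\theta^*$ is the TD fixed point. Let $\omega$ be the smallest eigenvalue of $\Sigma$. Put $\lambda=\omega(1-\gamma)$, $\delta_k=\|\theta_k-\theta^*\|$ and $\sigma=\max\{1,\bar r,\|\theta^*\|,\delta_0\}$.

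**Definition 1.** *Set*

$$\beta=\min\{(1-\gamma)^{-1/2},\,16\,t_{\rm mix}\},\qquad\tau=t_{\rm mix}\lceil\log_2(N/\alpha)\rceil.$$

After $\tau$ steps, the chain is within $\alpha/N$ of $\pi$ in total variation [15].

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\Lambda=\sqrt d\,\lambda^{-3}$. There are constants $C_0,c_0>0$ such that, if $N\ge C_0\sigma_h^2\beta$ and $\alpha\tau\le c_0\lambda/\Lambda$, then for all $L\ge1$ and $T\ge0$,*

$$\mathbb E[\delta_T^2]\le C\Lambda\left[\sigma^2e^{-\alpha\lambda T/(2\kappa)}+\frac{\alpha\tau}{\lambda}\Big(\frac{\sigma^2}N+\frac{d\tilde\sigma_w^2}{N^2}\Big)\right].\tag{2}$$

**Theorem 2.** *There is a constant $c_1>0$ with the following property. Fix $\gamma$, $t_{\rm mix}$, and any law on $[1/\kappa,\kappa]$ with mean one and variance $\sigma_h^2$. Suppose $1\le N\le c_1\sigma_h^2\beta$, and let two subcarriers fade independently with this law. Then there is a chain satisfying Assumption 1, with $d=2$ features, such that for every sufficiently small $\alpha$ and some $L=\Theta(\beta/\alpha)$,*

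$$\liminf_{T\to\infty}\frac1T\log\delta_T\ge\frac{c\,\alpha\sigma_h^2}{N\beta}\quad\text{almost surely.}\tag{3}$$

*If $\tilde\sigma_w>0$, this holds for all rewards and all $\theta_0$. If $\tilde\sigma_w=0$, it holds for zero rewards and all $\theta_0\ne0$.*

**Discussion:** Fix $\gamma$, $t_{\rm mix}$, $\kappa$ and an attainable variance $\sigma_h^2$. Call $N$ *safe* if every problem and gain law satisfying the assumptions admits $\alpha_0>0$ such that $\sup_T\mathbb E[\delta_T^2]<\infty$ for all $\alpha\le\alpha_0$ and all $L$. The two theorems identify the smallest safe $N$.

**Corollary 1.** *The smallest safe number of agents is*

$$\Theta\big(1+\sigma_h^2\min\{(1-\gamma)^{-1/2},\,t_{\rm mix}\}\big).$$

*Moreover, let $N\ge C_0\sigma_h^2\beta$ and $\alpha=2\kappa\log(NT)/(\lambda T)$. Once $T$ is large enough for the step-size condition to hold, for every $L$,*

$$\mathbb E[\delta_T^2]\le\frac{C\Lambda\tau\log(NT)}{\lambda^2NT}\Big(\sigma^2+\frac{d\tilde\sigma_w^2}{N}\Big).$$

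The threshold is lower than a direct perturbation argument suggests. One can read $1/\beta$ as the worst-case damping ratio of the TD dynamics. Asking that the gain fluctuation $\sigma_h/\sqrt N$ stay below it would give $N\gtrsim\sigma_h^2\beta^2$. Theorem 1 only needs the *variance* $\sigma_h^2/N$ to be of order $1/\beta$. It does so even when there are so many subcarriers that some aggregate gain is far from one in almost every block.

Compared with the bound for the channel of [1], (2) carries the extra factor $\Lambda$, which we do not claim is optimal. This factor does not enter the threshold on $N$.

**Remark 1.** *For every $N\ge1$, the conclusion of Theorem 1 holds in each of the following cases, with the indicated $\Lambda$ in both (2) and the step-size condition:*

*(a) flat fading, $H_{i,k}=h_{i,k}I$, with $\Lambda=1$;*

*(b) a reversible chain, with $\Lambda=2/\lambda$;*

*(c) fast fading, $\alpha L\le c\lambda$, or slow fading, $\alpha L\ge C/\lambda$, with $\Lambda=1$;*

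*(d) hopping, in which all agents apply a common, fresh, uniformly random cyclic shift to the coordinate assignment in every round, with $\Lambda=1$.*

Divergence therefore needs frequency selectivity, a nonreversible chain and an intermediate coherence time together. Case (d) gives small federations a remedy that requires no knowledge of the gains.

## IV. Outline of the Proof of the Main Result

### A. Key steps of the proof

The aggregate gain $\bar H_k=N^{-1}\sum_iH_{i,k}$ has entries of variance at most $v=\sigma_h^2/N$. Let $H,H_1,H_2,\dots$ be i.i.d. with this law, and put $t=\alpha L$. Up to sampling and discretization errors, one block multiplies the parameter error by $e^{-tHA}$. Our goal is the bound

$$\mathbb E\|e^{-tH_bA}\cdots e^{-tH_1A}x\|^2\le C\Lambda e^{-\lambda tb/\kappa}\|x\|^2\quad\text{for all }b\ge0,\ x\in\mathbb R^d.\tag{4}$$

Call a real matrix $B$ *$\beta$-sectorial* if $S=(B+B^\top)/2$ is positive definite and $|x^*Bx|\le\beta\,x^*Sx$ for all complex $x$. Since $S^{-1/2}BS^{-1/2}$ is normal, the inequality is equivalent to

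$$|y^\top Bx|\le\beta\|y\|_S\|x\|_S\quad\text{for all real }x,y,\tag{5}$$

where $\|x\|_S^2=x^\top Sx$.

**Proposition 1.** *Let $A$ be any $\beta$-sectorial $d\times d$ matrix with $\|A\|\le2$ and $x^\top Ax\ge\lambda\|x\|^2$, where $0<\lambda\le1$. Let the $H_j$ be i.i.d. diagonal matrices whose diagonal entries lie in $[1/\kappa,\kappa]$, with mean one and variance at most $v$. If $v\beta\le c$, then (4) holds for every $t>0$ with $\Lambda=\sqrt d\,\lambda^{-3}$.*

The difficulty is that $A$ may act on many time scales, all coupled by $H$. Components that move quickly within a block call for a norm adapted to the current gain, while slow components call for averaging over the gain. Since $A$ need not be normal, we separate them with resolvents. Define

$$B=tA,\quad a=\lambda t,\quad M=e^{-HB},\quad M_0=e^{-B},$$

$$R=(I+B)^{-1},\qquad F=BR=I-R=(I+B^{-1})^{-1}.$$

Both $R$ and $F$ are contractions, because $B$ and $B^{-1}$ have positive definite symmetric parts. Put $\tilde M=FMF^{-1}$ and consider the second-moment operators

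$$\mathcal T(X)=\mathbb E[MXM^\top],\qquad\tilde{\mathcal T}(Y)=\mathbb E[\tilde MY\tilde M^\top].$$

A direct estimate settles the case $a\ge C_1v$, for a constant $C_1$ fixed in the Appendix. In the remaining case, we study an approximate eigenmatrix of $\tilde{\mathcal T}$. This is a deterministic symmetric $Y$ such that, for some real $z\ge e^{-a}$,

$$\|Y\|_F=1,\qquad Z:=zY-\tilde{\mathcal T}(Y),\qquad\|Z\|_F\le a\le\min\{1,C_1v\}.\tag{6}$$

We show that if $\|Z\|_F/a$ were small, both the fast and the slow part of $Y$ would be small, contradicting $\|Y\|_F=1$.

### B. Main Technical Lemmas

The first lemma is where the discount factor and the mixing time enter the threshold.

**Lemma 1.** *The TD matrix $A$ is $\beta$-sectorial, $\|A\|\le2$, and $x^\top Ax\ge\lambda\|x\|^2$.*

The next lemma bounds the fast part of a vector by the energy it loses in one block. Its linear dependence on $\beta$ is essential.

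**Lemma 2.** *For every $\beta$-sectorial $B$ and every real $x$,*

$$\|B(I+B)^{-1}x\|^2\le10\beta\big(\|x\|^2-\|e^{-B}x\|^2\big).$$

The following two lemmas, in the setting of Proposition 1, control the two parts of $Y$.

**Lemma 3.** *Under (6), $\|FY\|_F\le C\sqrt{\beta v}$ and $\|MYM^\top-Y\|_{L^2}\le C\sqrt v$.*

**Lemma 4.** *Under (6), $\|R^2Y(R^2)^\top\|_F\le C(\beta v+\|Z\|_F/a)$.*

Lemma 4 uses the Crouzeix–Palencia theorem [16]: if a matrix-valued function $f$ is holomorphic near the numerical range $W(B)=\{x^*Bx:\|x\|=1\}$, then $\|f(B)\|\le(1+\sqrt2)\sup_{w\in W(B)}\|f(w)\|$.

The last lemma returns to the stochastic algorithm. It uses the device of conditioning $\tau$ rounds in the past, as in [4], [5], [1].

**Lemma 5.** *If (4) holds for $t=\alpha L$ and some $\Lambda\ge1$, then (2) holds whenever $\alpha\tau\le c_0\lambda/\Lambda$.*

## V. A Divergent Example

The instance in Theorem 2 describes a robot that waits at a dock and then patrols a loop. Let $n=\lfloor\beta/80\rfloor$. Since $\sigma_h^2\le\kappa$, the hypothesis gives $\beta\ge1/(c_1\kappa)$, so $n\ge4$ when $c_1$ is small.

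The states are $0,\dots,n-1$. From state $0$, the chain moves to $1$ with probability $1/n$ and otherwise stays. From $s\ne0$, it moves to $s+1$ modulo $n$. From any start, it is at $0$ after $n$ steps with probability at least $(1-1/n)^n\ge1/4$. Since $(3/4)^5<1/4$ and $5n\le t_{\rm mix}$, Assumption 1 holds.

Let $\vartheta=2\pi/n$ and $\phi(s)=(\cos\vartheta s,-\sin\vartheta s)^\top$. Each edge $s\to s+1$ has stationary probability $1/(2n-1)$, and $\sum_s\phi(s)\phi(s)^\top=(n/2)I$. With $J=\begin{pmatrix}0&-1\\1&0\end{pmatrix}$, we obtain

$$A=(1-\gamma)\Sigma+\frac{\gamma n}{2(2n-1)}\big((1-\cos\vartheta)I-\sin\vartheta\,J\big).$$

Because $1-\gamma\le n^{-2}$, this has the form

$$A=\Omega(E-J),\qquad\Omega=\Theta(1/n),\qquad\|E\|\le C/n.\tag{7}$$

The mean dynamics is thus a rotation with damping $O(1/n)$ per radian. The Appendix shows that fading, at a suitable coherence time, adds growth of order $\sigma_h^2/N$ per radian.

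## VI. Conclusion and Future Work

On a frequency-selective block-fading channel, the number of agents decides whether `OAC-FedTD` is stable at all coherence times. We determined the critical number up to constants that depend only on the gain range. The sharp constant and the best prefactor $\Lambda$ remain open. It would also be useful to treat fading with a concentrated Doppler spectrum, where resonance might raise the threshold.

## Appendix

### Proof of Lemma 1

For complex $x$, let $f(s)=\phi(s)^\top x$. Then $x^*Ax=\|f\|_\pi^2-\gamma\langle f,Pf\rangle_\pi$, and $P$ is a contraction on $L^2(\pi)$. So $x^*Ax$ lies in the disc with center $\|f\|_\pi^2$ and radius $\gamma\|f\|_\pi^2$. This gives the standard bounds $\operatorname{Re}x^*Ax\ge\lambda\|x\|^2$ and $|x^*Ax|\le(1-\gamma^2)^{-1/2}\operatorname{Re}x^*Ax$. The bound $\|A\|\le2$ follows from $\|\phi\|\le1$.

For the mixing bound we use the singular-value gap of $I-P$, a notion studied in [17]. Let $k=4t_{\rm mix}$. The operator $f\mapsto P^kf-\pi f$ has norm at most $1/8$ on $L^\infty$ and at most $2$ on $L^1(\pi)$. By Riesz–Thorin, its norm on $L^2(\pi)$ is at most $1/2$. Hence

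$$\|f-\pi f\|_\pi\le2\|(I-P^k)f\|_\pi\le8t_{\rm mix}\|(I-P)f\|_\pi.$$

The function $(I-P)f$ has mean zero. Contractivity of $P$ gives $\|(I-P)f\|_\pi^2\le2\operatorname{Re}\langle f,(I-P)f\rangle_\pi$. Therefore

$$|\langle f,(I-P)f\rangle_\pi|\le16t_{\rm mix}\operatorname{Re}\langle f,(I-P)f\rangle_\pi.$$

Multiplying by $\gamma$ and adding $(1-\gamma)\|f\|_\pi^2$ shows that $A$ is $16t_{\rm mix}$-sectorial. ∎

### Proof of Lemma 2

Let $x(s)=e^{-sB}x$, $\bar x=\int_0^1x(s)\,ds$ and $m=\int_0^1\|x(s)\|_S\,ds$. The energy loss is

$$\mathcal D=\|x\|^2-\|x(1)\|^2=2\int_0^1\|x(s)\|_S^2\,ds\ge2m^2.$$

By (5), for all $y$ and all $s,s'\in[0,1]$,

$$|\langle y,x(s)-x(s')\rangle|\le\beta m\|y\|_S.$$

Taking $y=x(s)-x(s')$ and integrating gives

$$\int_0^1\|x(s)-\bar x\|^2ds=\frac12\iint\|x(s)-x(s')\|^2\,ds\,ds'\le\beta m^2\le\frac{\beta\mathcal D}2.$$

Taking $y=\bar x$, for which $\|\bar x\|_S\le m$, gives

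$$\|x(s)-\bar x\|^2-\|x(s')-\bar x\|^2\le\mathcal D+2\beta m^2\le2\beta\mathcal D.$$

Averaging over $s'$ yields $\|x(s)-\bar x\|^2\le\frac52\beta\mathcal D$ for every $s$. Finally, $B\bar x=x(0)-x(1)$ implies $Fx=(x(0)-\bar x)-R(x(1)-\bar x)$, and $\|R\|\le1$. ∎

### Rules for small random matrices

Put $\xi=H-I$ and $\zeta=I-H^{-1}=\xi-\xi^2H^{-1}$, so that $\|\mathbb E\zeta\|\le\kappa v$.

Call a random matrix *bounded* if its norm is always at most $C$. Call $\Delta$ *right-small* if $\mathbb E\|\Delta x\|^2\le Cv\|x\|^2$ for all deterministic $x$. Call it *left-small* if $\Delta^\top$ is right-small, and *small* if it is both. The diagonal matrices $\xi$, $\zeta$ and $H^{\pm1/2}-I$ are small and bounded. We use three rules and their transposes.

- **(R1)** If $\Delta$ is right-small, so is $X\Delta X_0$ for bounded random $X$ and bounded deterministic $X_0$. Right-smallness is also preserved by averages and by sums of a fixed number of terms.
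- **(R2)** If $\Delta$ is right-small and $X_0$ is deterministic, then $\|\Delta X_0\|_{L^2}\le C\sqrt v\|X_0\|_F$.
- **(R3)** If $\Delta$ is left-small and $X$ is any random matrix or vector, then $\|\mathbb E[\Delta X]\|_F\le C\sqrt v\|X\|_{L^2}$. In particular, $\|\mathbb E[\Delta\Delta']\|\le Cv$ for right-small $\Delta'$.

The first two are immediate. For (R3), write $\langle X_0,\mathbb E[\Delta X]\rangle=\mathbb E\langle\Delta^\top X_0,X\rangle$ and apply Cauchy–Schwarz and (R2).

### Proof of Lemma 3

The matrix $B_H=H^{1/2}BH^{1/2}$ is $\beta$-sectorial. Let $K=e^{-B_H}$, $F_H=B_H(I+B_H)^{-1}$ and $G=F_HH^{-1/2}F^{-1}$. Then $K$ and $F_H$ are commuting contractions, and

$$M=H^{1/2}KH^{-1/2},\qquad\tilde M=G^{-1}KG.$$

From $F_H=H^{1/2}(H+B^{-1})^{-1}H^{1/2}$ we get

$$G=H^{1/2}\big(I-(H+B^{-1})^{-1}\xi\big),\qquad G^{-\top}=H^{-1/2}(I+\xi F^\top).$$

Since $\|(H+B^{-1})^{-1}\|\le\kappa$, both matrices are bounded. By (R1), $G-I$ and $G^{-\top}-I$ are right-small. So is $F_H-F=(G-I)F+GF(H^{1/2}-I)$.

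Define

$$U=GYG^\top,\qquad V=G^{-\top}YG^{-1},\qquad Y'=H^{-1/2}YH^{-1/2}.$$

Writing $U-Y=(G-I)YG^\top+Y(G-I)^\top$ and using (R2), we get $\|U-Y\|_{L^2}\le C\sqrt v$. The same bound holds for $V-Y$ and $Y'-Y$.

We have $\langle U,V\rangle=1$ and $\langle V,KUK^\top\rangle=\langle Y,\tilde MY\tilde M^\top\rangle$. Expanding squares gives

$$\mathbb E\big[\|U\|_F^2-\|KUK^\top\|_F^2\big]+\|KUK^\top-V\|_{L^2}^2=\|U-V\|_{L^2}^2+2\big(1-z+\langle Y,Z\rangle\big).\tag{8}$$

By (6), the right side is at most $Cv+4a\le Cv$. Both terms on the left are nonnegative, so each is at most $Cv$.

Apply Lemma 2 to $B_H$ and each column of $U$, and use $\|KUK^\top\|_F\le\|KU\|_F$. The first term of (8) then gives $\|F_HU\|_{L^2}^2\le C\beta v$. The first claim follows from

$$FY=F_HU-F_H(U-Y)-(F_H-F)Y.$$

Since $U$, $V$ and $Y'$ are within $C\sqrt v$ of one another in $L^2$, the second term of (8) gives $\|KY'K^\top-Y'\|_{L^2}\le C\sqrt v$. The second claim follows from $MYM^\top-Y=H^{1/2}(KY'K^\top-Y')H^{1/2}$. ∎

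### Proof of Lemma 4

*Step 1: expanding the block matrix.* For $s\in[0,1]$, the matrices $M(s)=e^{-sHB}$ and $M_0(s)=e^{-sB}$ have norm at most $\kappa$. Let

$$D=M-M_0,\qquad Q=\int_0^1M_0(1-s)\,\zeta\,M(s)\,ds.$$

The matrix $Q$ is bounded and left-small. Differentiating $M_0(1-s)M(s)$ gives $D=\int_0^1M_0(1-s)\zeta\dot M(s)\,ds$. Substituting $\dot M(s)=-M(s)HB$, or instead integrating by parts, we obtain

$$D=-QHB=\zeta M-M_0\zeta-BQ.\tag{9}$$

Duhamel's formula in the other order shows that

$$\Delta(s):=(M_0(s)-M(s))B^{-1}=\int_0^sM(s-r)\,\xi\,M_0(r)\,dr$$

is right-small. By (9), $Q=\Delta(1)-Q\xi$. Hence $Q$ and $Q\xi$ are small, and $\|\mathbb E[Q\xi]\|\le Cv$ by (R3).

Let $\bar M(s)=\int_0^sM(r)\,dr$, and define $\bar M_0(s)$ likewise. We have $\bar M(s)HB=I-M(s)$ and $\bar M_0(s)B=I-M_0(s)$. Therefore $\bar M(s)-\bar M_0(s)=\Delta(s)-\bar M(s)\xi$ is right-small. By (R3) and the bound on $\mathbb E\zeta$, it follows that $\|\mathbb E[\zeta\bar M(s)]\|\le Cv$. Another integration by parts gives

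$$RQ=R\zeta\bar M(1)-F\int_0^1M_0(1-s)\,\zeta\bar M(s)\,ds,$$

so $\|\mathbb E[RQ]\|\le Cv$.

Set $D_1=R^2DF^{-1}$ and $D_2=R^2D$. By (9) and $F^{-1}=I+B^{-1}$, we have $D_j=R^2\zeta M+\Delta_j$, where

$$\Delta_1=-R^2M_0\zeta-RQ-R^2Q\xi,\qquad\Delta_2=-R^2M_0\zeta-RFQ.$$

Both $\Delta_j$ are small, and $\|\mathbb E\Delta_1\|\le Cv$.

*Step 2: second-order estimates.* Suppose $D'$ and $D''$ each equal $R^2\zeta M$ plus a small matrix. We claim that

$$\|\mathbb E[D'YD''^\top]\|_F\le Cv.\tag{10}$$

Expand the product into four terms. Up to transposition, three of them have the form $\mathbb E[\Delta'(\Delta''Y)^\top]$, with $\Delta'$ left-small and $\Delta''$ right-small. These are $O(v)$ by (R2) and (R3). The fourth is $R^2\mathbb E[\zeta MYM^\top\zeta](R^2)^\top$. By Lemma 3,

$$\|MYM^\top\zeta\|_{L^2}\le\|Y\zeta\|_{L^2}+C\|MYM^\top-Y\|_{L^2}\le C\sqrt v.$$

So (R3) bounds this term as well, proving (10).

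Let $\Gamma_1=\mathbb E[D_1]Y(R^2M_0)^\top$ and $\Gamma_2=\mathbb E[D_1YD_1^\top]$. By (10), $\|\Gamma_2\|_F\le Cv$. Since $R^2M_0=R^2M-D_2$,

$$\Gamma_1=\mathbb E[\Delta_1]Y(R^2M_0)^\top+R^2\mathbb E[\zeta MYM^\top](R^2)^\top-\mathbb E[R^2\zeta MYD_2^\top].$$

The first term is $O(v)$ by Step 1, and the third by (10). For the second, write

$$\mathbb E[\zeta MYM^\top]=\mathbb E[\zeta]Y+\mathbb E[\zeta(MYM^\top-Y)]$$

and use Lemma 3 with (R3). Thus $\|\Gamma_1\|_F\le Cv$.

*Step 3: inverting the unfaded dynamics.* Let $\hat Y=R^2Y(R^2)^\top$ and $\mathcal T_0(X)=M_0XM_0^\top$. Since $R^2\tilde M=R^2M_0+FD_1$, the definition of $Z$ gives

$$(z-\mathcal T_0)\hat Y=R^2Z(R^2)^\top+F\Gamma_1+(F\Gamma_1)^\top+F\Gamma_2F^\top.\tag{11}$$

As $\|M_0\|\le e^{-a}\le z$ and $a\le1$, the inverse of $z-\mathcal T_0$ has norm at most $(z-e^{-2a})^{-1}\le C/a$.

After vectorization, the map $X\mapsto(z-\mathcal T_0)^{-1}(FX)$ equals $\sum_{j\ge0}z^{-j-1}(Fe^{-jB})\otimes M_0^j$. This is $f(B)$ for

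$$f(w)=\frac w{1+w}\,(zI-e^{-w}M_0)^{-1},$$

which is holomorphic on $\operatorname{Re}w>0$. On $W(B)$ we have $\operatorname{Re}w\ge|w|/\beta$, so

$$\|f(w)\|\le\frac{\min\{1,|w|\}}{z(1-e^{-\operatorname{Re}w})}\le C\beta.$$

By [16], the map has norm at most $C\beta$ with respect to $\|\cdot\|_F$. Since $\mathcal T_0$ commutes with transposition, this covers the last three terms of (11). Hence $\|\hat Y\|_F\le C\|Z\|_F/a+C\beta v$. ∎

### Proof of Proposition 1

The left side of (4) is $u_b=\operatorname{tr}\mathcal T^b(xx^\top)$.

*Long blocks.* With $K$ as in the proof of Lemma 3, we have $\|K\|\le e^{-a/\kappa}$ and

$$\langle X',\mathcal T(X)\rangle=\mathbb E\big\langle H^{1/2}X'H^{1/2},\,KH^{-1/2}XH^{-1/2}K^\top\big\rangle.$$

Taylor's theorem gives $\mathbb Eh_j^{\pm2}\le1+Cv$ for each diagonal entry of $H$. Hence $\mathbb E(h_jh_l)^{\pm1}\le1+Cv$ for all $j,l$. By Cauchy–Schwarz, $\mathcal T$ has norm at most $e^{-2a/\kappa+Cv}$ with respect to $\|\cdot\|_F$. Fix $C_1$ so that this is at most $e^{-a/\kappa}$ whenever $a\ge C_1v$. In that case $u_b\le\sqrt d\,e^{-ab/\kappa}\|x\|^2$.

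*Short blocks.* Let $a<C_1v$. If $v\beta$ is small enough, then $a\le1$. Suppose (6) holds. Since $I-R^2=(I+R)F$ and $Y$ is symmetric, $\|Y-\hat Y\|_F\le4\|FY\|_F$. Lemmas 3 and 4 give

$$1\le C\big(\sqrt{\beta v}+\beta v+\|Z\|_F/a\big).$$

For small enough $\beta v$, this forces $\|Z\|_F\ge ca$. The same conclusion is trivial if $\|Z\|_F>a$. Thus

$$\|(z-\tilde{\mathcal T})Y\|_F\ge ca\|Y\|_F\quad\text{for all symmetric }Y\text{ and all }z\ge e^{-a}.\tag{12}$$

The operator $\tilde{\mathcal T}$ on symmetric matrices preserves the positive semidefinite cone. By the Perron–Frobenius theorem for cones, its spectral radius is an eigenvalue [14, Theorem 2.3]. By (12), this radius is below $e^{-a}$.

Sum the Neumann series at $z=e^{-a}$, apply it to $Fxx^\top F^\top$, and use $\tilde{\mathcal T}^b(FXF^\top)=F\mathcal T^b(X)F^\top$. By (12),

$$\sum_{b\ge0}e^{ab}u_b\le\frac{C\sqrt d}{a}\|F^{-1}\|^2\|F\|^2\|x\|^2\le\frac{C\sqrt d}{a\lambda^2}\|x\|^2.$$

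The last step uses $\|F\|\le\min\{1,2t\}$ and $\|F^{-1}\|\le1+1/(\lambda t)$.

Finally, $\|M^{-1}\|\le e^{2\kappa t}$ gives $u_{b+j}\ge e^{-4\kappa tj}u_b$. So the sum is at least $e^{ab}u_b/(4\kappa t)$ for every $b$. As $a=\lambda t$, we conclude that $u_b\le C\sqrt d\,\lambda^{-3}e^{-ab}\|x\|^2$. ∎

### Proof of Lemma 5

Let $e_k=\theta_k-\theta^*$, $x_k=\|e_k\|_{L^2}$, $\nu^2=\sigma^2/N+d\tilde\sigma_w^2/N^2$ and $q=e^{-\alpha\lambda/(2\kappa)}$. Write (1) as

$$e_{k+1}=(I-\alpha\bar H_kA)e_k+\alpha\eta_k(e_k)+\alpha w_k,\qquad\eta_k(y)=\frac1N\sum_iH_{i,k}g_{i,k}(\theta^*+y)+\bar H_kAy.$$

Let $\mathcal G_k$ be generated by all gains (past and future), the states up to time $k$, and $w_0,\dots,w_{k-1}$. The map $\eta_k$ is $C$-Lipschitz, and $\|\eta_k(0)\|\le C\sigma$. For $k\ge\tau$, mixing and the conditional independence of the agents give

$$\|\mathbb E[\eta_k(y)\mid\mathcal G_{k-\tau}]\|\le\frac{C\alpha}N(\sigma+\|y\|),\qquad\|\eta_k(0)\|_{L^2}\le\frac{C\sigma}{\sqrt N}.\tag{13}$$

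Since $\alpha\tau\le1$, the recursion gives $x_k\le C(\sigma+\alpha\tau\nu)$ for $k\le2\tau$. It also gives $\|e_{k+1}-e_k\|_{L^2}\le C\alpha(x_k+\nu)$ for $k\ge\tau$.

For $k\ge2\tau$, put $y_k=\nu+\max_{k-\tau\le l\le k}x_l$ and

$$m_k=\eta_k(e_{k-\tau})-\mathbb E[\eta_k(e_{k-\tau})\mid\mathcal G_{k-\tau}]+w_k.$$

Then

$$e_{k+1}=e^{-\alpha\bar H_kA}e_k+\alpha m_k+\alpha\varepsilon_k,\qquad\|m_k\|_{L^2}\le Cy_k,\quad\|\varepsilon_k\|_{L^2}\le C\alpha\tau y_k.$$

Here $\varepsilon_k$ collects the conditional mean, the difference $\eta_k(e_k)-\eta_k(e_{k-\tau})$, and the Taylor remainder of the exponential.

Let $\mathcal U_k$ be the ordered product of $e^{-\alpha\bar H_lA}$ over $k<l<T$. It consists of at most two partial blocks, and of complete blocks that are independent of the gains up to round $k$. For the partial blocks use $\|e^{-sHA}\|\le\kappa e^{-\lambda s/\kappa}$, and for the complete ones use (4). This gives

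$$\|\mathcal U_ky\|_{L^2}\le C\sqrt\Lambda\,q^{T-k}\|y\|_{L^2}$$

for any random vector $y$ that depends on the channel only through rounds up to $k$. Both $m_k$ and $\varepsilon_k$ have this property.

The matrix $\mathcal U_k$ is $\mathcal G_0$-measurable. The vector $m_k$ is $\mathcal G_{k+1}$-measurable, with zero mean given $\mathcal G_{k-\tau}$. So the vectors $\mathcal U_km_k$ are orthogonal in $L^2$ when their indices differ by more than $\tau$. Unrolling the recursion, with sums over $2\tau\le k<T$, we obtain

$$x_T\le C\sqrt\Lambda\Big[q^Tx_{2\tau}+\alpha\Big(\tau\sum_kq^{2(T-k)}y_k^2\Big)^{1/2}+\alpha^2\tau\sum_kq^{T-k}y_k\Big].$$

Let $\rho=(\Lambda\alpha\tau/\lambda)^{1/2}\le\sqrt{c_0}$ and $\ell_k=\sqrt\Lambda\,\sigma q^{k/2}+\rho\nu$. The bound $x_k\le C_2\ell_k$ holds for $k\le2\tau$ if $C_2$ is large. Suppose it holds for all $k<T$. Summing the geometric series, each of which is $O(1/(\alpha\lambda))$, gives

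$$x_T\le C_3(1+C_2\rho)\ell_T,$$

with $C_3$ independent of $C_2$. Choosing $C_2\ge2C_3$ and then $c_0\le C_2^{-2}$ closes the induction. Squaring gives (2). ∎

### Conclusion of the proof of Theorem 1

Lemma 1 and $N\ge C_0\sigma_h^2\beta$ verify the hypotheses of Proposition 1 with $v=\sigma_h^2/N$. Lemma 5 then gives (2). ∎

### Proof of Remark 1

For (a)–(c), it suffices by Lemma 5 to check (4).

In (a), $\|M\|\le e^{-\lambda t/\kappa}$. In (b), $A$ is symmetric, so $x^\top Ax$ decays at rate at least $2\lambda/\kappa$ along $\dot x=-HAx$, whatever $H$ is. In (c), use $\mathbb E\|Mx\|^2\le(1-2\lambda t+Ct^2)\|x\|^2$ for small $t$, and $\|M\|\le\kappa e^{-\lambda t/\kappa}$ for large $t$.

In (d), averaging over the shift turns $H_{i,k}$ into $(\operatorname{tr}H_{i,k}/d)I$. Repeat the proof of Lemma 5 with the shifted gains, replacing $\bar H_k$ by $(\operatorname{tr}\bar H_k/d)I$. Let $\mathcal G_k$ contain all unshifted gains, but only the shifts before round $k$. The Lipschitz bound and (13) still hold, and (4) holds as in (a). ∎

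### Proof of Theorem 2

Use the instance of Section V, and let $v=\sigma_h^2/N$.

*Step 1: growth without damping.* Write $H=\operatorname{diag}(p+q,p-q)$ and $\chi=|p-1|+|q|\le\kappa$. The two gains are i.i.d., so

$$\mathbb Eq=\mathbb E[q(p-1)]=0,\qquad\mathbb Eq^2=v/2,\qquad\mathbb E\chi^2\le2v.$$

In polar coordinates $(\varrho,\psi)$, the flow $\dot x=HJx$ reads

$$\frac{d}{ds}\log\varrho=-q\sin2\psi,\qquad\dot\psi=p-q\cos2\psi.$$

For $s\le1$ we have $\psi(s)=\psi_0+s+s(p-1-q\cos2\psi_0)+O(\chi s^2)$. Hence

$$\sin2\psi(s)=\sin(2\psi_0+2s)+2s\cos2\psi_0\,(p-1-q\cos2\psi_0)+O(\chi s^2).$$

Multiply by $-q$, integrate over $[0,u]$ with $u\le1$, and take expectations:

$$\mathbb E\log\frac{\varrho(u)}{\varrho(0)}=\frac{vu^2}4(1+\cos4\psi_0)+O(vu^3).$$

Also, $\mathbb E[\sin4\psi(u)]-\sin4\psi_0=4u\cos4\psi_0+O(u^2)$. The angular term therefore cancels in the increments of

$$\Psi(x)=\log\|x\|-\frac{vu}{16}\sin4\psi(x).$$

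That is, $\mathbb E[\Psi(e^{uHJ}x)-\Psi(x)]=vu^2/4+O(vu^3)$ for all $x\ne0$.

*Step 2: damping.* The increment $\Psi(Xx)-\Psi(x)$ is invariant under scaling of $x$. It is bounded and Lipschitz in $X$, uniformly in $x$, on any set where $X$ and $X^{-1}$ are bounded. By (7), the matrix $M=e^{-(u/\Omega)HA}$ is within $Cu/n$ of $e^{uHJ}$. Thus

$$\mathbb E[\Psi(Mx)-\Psi(x)]\ge\frac{vu^2}4-Cvu^3-\frac{Cu}n\ge\frac{vu^2}8.\tag{14}$$

For the last inequality, first fix $u$ small, depending only on $\kappa$. Then take $c_1$ small and use $vn\ge1/(160c_1)$.

*Step 3: Markovian sampling.* Let $L=\lceil u/(\alpha\Omega)\rceil=\Theta(\beta/\alpha)$. The linear part of round $k$ of (1) is $I-\frac\alpha N\sum_iH_{i,k}A_{i,k}$, where $A_{i,k}=\phi(s_{i,k})(\phi(s_{i,k})-\gamma\phi(s_{i,k+1}))^\top$. Let $X_b$ be the product of these matrices over block $b$. Products within a block, and their inverses, have norm at most $e^{C\alpha L}$, which stays bounded as $\alpha\to0$.

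By the ergodic theorem for finite chains,

$$\alpha\max_{l\le L}\Big\|\sum_{k<l}(A_{i,k}-A)\Big\|\to0$$

in mean as $\alpha\to0$, from each of the finitely many initial states. Summation by parts and Gronwall's inequality then give $\mathbb E\|X_1-M\|\to0$, uniformly in the initial states, where $M$ uses the gain of that block.

Gains are redrawn in each block. So for small $\alpha$, (14) shows that the increments of $\Psi(X_b\cdots X_1x)$ have conditional mean at least $vu^2/16$ given the past. These increments are bounded. The martingale strong law gives

$$\liminf_{b\to\infty}\frac1b\log\|X_b\cdots X_1x\|\ge\frac{vu^2}{16}\quad\text{almost surely.}$$

Dividing by $L$ proves (3) when the rewards and the receiver noise are zero.

*Step 4: rewards and receiver noise.* Let $\tilde\sigma_w>0$, and let $\Pi_T$ be the product of the linear parts of rounds $1,\dots,T-1$. By Step 3, $\|\Pi_T\|$ grows at least at the rate in (3).

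Condition on all randomness except $w_0$. Then $\theta_T-\theta^*$ equals $\alpha\Pi_Tw_0$ plus a fixed vector. Its projection on the top left singular vector of $\Pi_T$ is Gaussian with standard deviation $\alpha\tilde\sigma_w\|\Pi_T\|/N$. Therefore

$$\mathbb P\big(\delta_T\le T^{-2}\|\Pi_T\|\big)\le\frac{N}{\alpha\tilde\sigma_wT^2}.$$

The Borel–Cantelli lemma gives (3). ∎
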